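\documentclass[oneside]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cK}{\bar{\mathsf{K}}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Selfdual faces and Carath\'eodory numbers]{Selfdual faces and
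Carath\'eodory numbers of homogeneous convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous cone; symmetric cone; dual cone; Carath\'eodory number}
\subjclass[2020]{90C25; 52A20; 06A07}

\begin{abstract}
We compare the Carath\'eodory number of a homogeneous convex cone with that
of its dual cone. Both are shown to lie between $\sigma$ and
$\frac12\sigma\log_2\sigma+16\sigma$, where $\sigma$ is the largest rank of
a selfdual face. Consequently, if one of the two numbers is $\kappa$, then
the other is at most $\frac12\kappa\log_2\kappa+16\kappa$, whatever the rank
and the dimension of the cone. Sparse spectrahedral cones show that the
leading term of each bound is best possible, including the constant
$\frac12$.
\end{abstract}

\maketitle

\section{Introduction}

An open convex cone $\K$ that contains no line is homogeneous if any of its
points can be mapped to any other by a linear automorphism of $\K$. The
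homogeneous convex cones that are selfdual under some inner product are the
symmetric cones, and they include the cones of linear, second-order cone,
and semidefinite programming. The Carath\'eodory number $\kappa_{\cK}$ of
the closure $\cK$ is the least integer $\kappa$ for which every point of
$\cK$ is a sum of at most $\kappa$ points on extreme rays.

G\"uler and Tun\c{c}el \cite{GulTun98} proved that $\kappa_{\cK}$ is at most
the rank of $\K$, with equality for symmetric cones; see, also,
\cite{ItoLou17}. Tun\c{c}el and Xu \cite{TunXu01} studied the
Carath\'eodory numbers of epigraphs of matrix norms. More recently, Chua
\cite{Chua25} determined when $\kappa_{\cK}$ equals the rank, and deduced
that $\K$ is symmetric exactly when this equality holds for both $\cK$ and
its dual cone $\cK^*$. He also observed that $\kappa_{\cK}$ and
$\kappa_{\cK^*}$ already differ for a cone of dimension five.

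This raises the question of how far apart the two numbers can be. For
general convex cones, and even for spectrahedral cones, neither is bounded
by a function of the other.\footnote{The intersection of the unit balls
centred at the standard basis vectors of $\R^n$ is strictly convex, so the
cone over it has Carath\'eodory number $2$. The normal cone at the origin
gives a face of the dual cone that is linearly isomorphic to $\R^n_+$.} For
homogeneous convex cones, the rank does not settle the matter, because cones
of every rank $r\ge2$ can have Carath\'eodory number $2$; see
Section~\ref{section:rank}. We answer the question by showing that every
homogeneous convex cone satisfies
\begin{equation}\label{eq:introdual}
\kappa_{\cK^*}\le\tfrac12\kappa_{\cK}\log_2\kappa_{\cK}+16\kappa_{\cK},
\end{equation}
and that for every value of $\kappa_{\cK}$ there is one with
$\kappa_{\cK^*}>\frac12\kappa_{\cK}\log_2\kappa_{\cK}$. As far as we know,
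no bound on either number in terms of the other alone was previously known.

The reason behind \eqref{eq:introdual} is that a large Carath\'eodory number
forces a large selfdual face, and such faces are shared by a cone and its
dual. Let $\sigma$ be the largest rank of a selfdual face of $\cK$, and let
$h\le\sigma$ be the largest rank of an indecomposable one. Our main result,
Theorem~\ref{theorem:main}, is
\begin{equation}\label{eq:intromain}
\sigma\le\kappa_{\cK}\le\sigma\left(\tfrac12\log_2h+16\right).
\end{equation}
The constant $\frac12$ is again best possible; we have not tried to optimize
the constant $16$. Chua's theorem derives selfduality from the assumption
that both Carath\'eodory numbers equal the rank, whereas
\eqref{eq:intromain} produces a selfdual face from one of them, however
small it is relative to the rank.

We build on Ishi's spectrahedral representations \cite{Ishi15} and on the
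description of faces in \cite{Chua25}; see, also, \cite{GouItoLou25}. The
diagonal blocks of a representation are partially ordered, and selfdual
faces come from certain unions of mutually incomparable chains. The closest
combinatorial work is that of Salia, Spiegel, Tompkins, and Zamora
\cite{SSTZ19}. They showed that a partially ordered set with $r$ elements
and an acyclic cover graph contains a union of mutually incomparable chains
with at least $(1+o(1))r/\log_2r$ elements, and that this is best possible.
For homogeneous sparse spectrahedral cones, whose orders are rooted forests
and whose Carath\'eodory numbers equal $r$, the inequality
\eqref{eq:intromain} is a statement of this kind. In general, the order need
not be a forest, the blocks can have arbitrarily large dimensions, and $r$
is not bounded in terms of $\sigma$.

\subsection{Organization}

Section~\ref{section:representations} recalls the representations and their
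faces, and introduces the partial order. Section~\ref{section:dimensions}
contains the algebraic part of the argument. There we show that a chain
satisfying Chua's condition is covered by four chains that give selfdual
faces, and that each failure of the condition along a chain doubles a
certain growth function. In Section~\ref{section:caratheodory}, we bound the
Carath\'eodory number by a linear program and turn a solution of the dual
program into a random selfdual face. Section~\ref{section:applications}
applies the resulting bounds to i) the comparison with the dual cone,
including its sharpness; and ii) unavoidable faces and the rank.

\subsection{Notations and conventions}

We largely keep the notation of \cite{Chua25}. All vector spaces are real
and finite-dimensional. We write $\mathbb S^n$ for the space of symmetric
matrices of order $n$, and $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for its
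positive semidefinite and positive definite cones. Orthogonality of
matrices, and the orthogonal projection $\proj_{\mathbb L}$ onto a subspace
$\mathbb L$, refer to the trace inner product. For spaces of matrices
$\mathbb L$ and $\E$, we denote by $\mathbb L\E$ the linear span of the
products $AX$ with $A\in\mathbb L$ and $X\in\E$. The least number of points
on extreme rays of $\cK$ that sum to $X$ is $\kappa_{\cK}(X)$. It is
unchanged when $\cK$ is replaced by a face containing $X$. A face is
\emph{selfdual} if it is selfdual under some inner product on its linear
span, and \emph{indecomposable} if it is not a direct sum of two nonzero
cones.

\section{Spectrahedral representations and selfdual faces}
\label{section:representations}

Given natural numbers $n_1,\dotsc,n_r$ with sum $n$ and linear subspaces
$\V_{ij}\subseteq\R^{n_i\times n_j}$ for $i<j$, we set $\V_{ii}=\R I_{n_i}$,
and $\V_{ij}=\{0\}$ for $i>j$. Let $\V$ be the space of block matrices
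$X\in\mathbb S^n$ with $X_{ij}\in\V_{ij}$ for $i\le j$. Let $\mathbb T_{++}$
be the set of block matrices $T$ with positive diagonal and with
$T_{ij}\in\V_{ij}$ for all $i$ and $j$.

\begin{theorem}[Ishi \cite{Ishi15}; see {\cite[\S2]{Chua25}}]
Up to linear isomorphism, the homogeneous convex cones of rank $r$ are
exactly the cones $\K=\mathbb S^n_{++}\cap\V$ for which
\begin{enumerate}[label={[V\arabic*]}]
\item\label{V1} $AB\in\V_{ik}$ whenever $A\in\V_{ij}$, $B\in\V_{jk}$, and
$i\le j\le k$;
\item\label{V2} $A^\top B\in\V_{jk}$ whenever $A\in\V_{ij}$, $B\in\V_{ik}$,
and $i\le j<k$; and
\item\label{V3} $A^\top A\in\R I_{n_j}$ whenever $A\in\V_{ij}$ and $i\le j$.
\end{enumerate}
The maps $X\mapsto T^\top XT$ with $T\in\mathbb T_{++}$ form a transitive
group of linear automorphisms of $\K$.
\end{theorem}

From now on, $\K$ is such a cone, and $d_{ij}:=\dim\V_{ij}$. Thus $d_{ii}=1$,
and $d_{ij}=0$ for $i>j$.

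\subsection{Faces}

For a nonempty subset $\sB$ of $\{1,\dotsc,r\}$, let $\V^{\sB}$ consist of
the matrices in $\V$ whose blocks vanish outside $\sB\times\sB$. Let
$\sF_{\sB}:=\mathbb S^n_+\cap\V^{\sB}$ and $I^{\sB}:=\proj_{\V^{\sB}}I_n$.
After its zero blocks are deleted, $\sF_{\sB}$ is the closure of the
homogeneous convex cone of rank $|\sB|$ given by the spaces $\V_{ij}$ with
$i,j\in\sB$. We shall use the following known facts.
\begin{enumerate}[label={[F\arabic*]}]
\item\label{F1} The nonzero faces of $\cK$ are the cones $T^\top\sF_{\sB}T$
with $T\in\mathbb T_{++}$. The extreme rays are generated by the matrices
$T^\top I^{\{i\}}T$ \cite[\S3.1]{Chua25}.

\item\label{F2} The nonzero faces of $\cK^*=\proj_{\V}\mathbb S^n_+$ are the
images, under the automorphisms $Y\mapsto\proj_{\V}(TYT^\top)$ with
$T\in\mathbb T_{++}$, of the dual cones of the $\sF_{\sB}$ in $\V^{\sB}$.
Every nonzero point of $\cK^*$ is the image of some $I^{\sB}$, and the
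extreme rays are generated by the images of the $I^{\{i\}}$
\cite[\S3.2 and \S4]{Chua25}.

\item\label{F3} We have $\kappa_{\cK}=r$ if and only if $d_{ik}=d_{jk}$ for
all $i<j<k$ with $d_{ij}>0$ \cite[Theorem~4.3]{Chua25}.

\item\label{F4} If the $d_{ij}$ with $i<j$ are all equal, then $\K$ is
selfdual \cite[Proposition~II.2.3]{Vin65}; see \cite[\S5.1]{Chua25}. If $\K$
is selfdual, then $\kappa_{\cK}=r$ \cite[Lemma~4.1]{GulTun98}.
\end{enumerate}

We denote by $\sigma$ the largest rank of a selfdual face of $\cK$, by $h$
the largest rank of an indecomposable selfdual face, and by $\mu$ the
largest rank of a face whose Carath\'eodory number equals its rank. By
\ref{F4},
\begin{equation}\label{eq:trivial}
h\le\sigma\le\mu\le\kappa_{\cK}.
\end{equation}
By \ref{F1} and \ref{F2}, the faces of $\cK^*$ are, up to linear
isomorphism, the dual cones of the faces of $\cK$. A cone is selfdual if and
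only if its dual cone is, and the two are then linearly isomorphic. This
gives

\begin{proposition}\label{proposition:shared}
The numbers $\sigma$ and $h$ are the same for $\cK^*$ as for $\cK$.
\end{proposition}

\subsection{The partial order on the blocks}

By \ref{V3}, every nonzero matrix in $\V_{ij}$ has full column rank, so left
multiplication by it is injective. With \ref{V1}, this shows that
\[
i\preceq j\quad:\Longleftrightarrow\quad d_{ij}>0
\]
is a partial order on $\{1,\dotsc,r\}$, and that for all indices $i,j,k$,
\begin{equation}\label{eq:monotone}
i\preceq j\implies d_{ik}\ge d_{jk}
\qquad\text{and}\qquad
j\preceq k\implies d_{ik}\ge d_{ij}.
\end{equation}
Chains, antichains, and comparability always refer to this order, and
$\prec$ is its strict version. We denote by $\omega$ the largest size of an
antichain. By Dilworth's theorem \cite{Dil50}, the indices can be
partitioned into $\omega$ chains.

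We call a chain \emph{uniform} if $d_{ij}$ has the same value for all
$i\prec j$ in it. Several chains are \emph{independent} if no element of one
is comparable with an element of another.

\begin{proposition}\label{proposition:uniform}
A union of independent uniform chains has at most $\sigma$ elements; in
particular, $\omega\le\sigma$. A uniform chain has at most $h$ elements.
\end{proposition}
\begin{proof}
If $\sB$ is such a union, then $\sF_{\sB}$ is the direct sum of the faces
given by its chains, and is selfdual by \ref{F4}. It remains to see that
$\sF_{\sB}$ is indecomposable when $\sB$ is a chain. In a decomposition into
two summands, each $I^{\{i\}}$ with $i\in\sB$ lies in one of them. If
$I^{\{i\}}$ and $I^{\{j\}}$ with $i\prec j$ lay in different summands, the
smallest face containing both would have dimension $2$. But this face is
$\sF_{\{i,j\}}$, of dimension $2+d_{ij}$. So one summand contains the
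relative interior point $I^{\sB}$, and the other is zero.
\end{proof}

\section{Dimensions of the blocks}
\label{section:dimensions}

We call a triple $(i,j,k)$ \emph{mismatched} if it violates the condition in
\ref{F3}. In view of \eqref{eq:monotone}, this means that
\[
i<j<k,\qquad d_{ij}>0,\qquad\text{and}\qquad d_{ik}>d_{jk}.
\]
For instance, if $i\prec j$ and $i\prec k$ with $j$ and $k$ incomparable,
then one of $(i,j,k)$ and $(i,k,j)$ is mismatched. A set of indices is
\emph{tight} if it contains no mismatched triple. By \ref{F1} and \ref{F3},
the largest size of a tight set is $\mu$.

\begin{proposition}\label{proposition:mismatched}
If $(i,j,k)$ is mismatched, then $A^\top B=0$ for some nonzero $A\in\V_{ij}$
and $B\in\V_{ik}$, and $d_{il}\ge d_{jl}+d_{kl}$ for every index $l$.
\end{proposition}
\begin{proof}
Take any nonzero $A\in\V_{ij}$. By \ref{V2}, the map $B\mapsto A^\top B$
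sends $\V_{ik}$ into the space $\V_{jk}$ of smaller dimension, so its kernel
contains some $B\ne0$. Then $A\V_{jl}$ and $B\V_{kl}$ are orthogonal
subspaces of $\V_{il}$ of dimensions $d_{jl}$ and $d_{kl}$.
\end{proof}

\subsection{Tight chains}

A tight chain need not be uniform, but its dimensions can change only a few
times. The proof adapts the anticommutation argument familiar from Hurwitz's
theorem on composition algebras.

\begin{proposition}\label{proposition:tight}
Let $c_0\prec c_1\prec\dotsb\prec c_m$ be a tight chain, and let
$\delta_t:=d_{c_{t-1}c_t}$. The sequence $\delta_1,\dotsc,\delta_m$ is
nondecreasing and takes at most four values. Consequently, the chain has at
most $4h$ elements.
\end{proposition}
\begin{proof}
Tightness gives $d_{c_sc_t}=\delta_t$ for all $s<t$, so the sequence is
nondecreasing by \eqref{eq:monotone}. We claim that for any elements
$i\prec j\prec k\prec l$ of the chain,
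\begin{equation}\label{eq:hurwitz}
d_{ij}\ge2\implies d_{ik}\in\{2,4\}.
\end{equation}

Using \ref{V3}, we rescale the inner product on each block space so that
$A^\top B+B^\top A=2\langle A,B\rangle I$. Norms are then multiplicative.
Since $d_{il}=d_{jl}=d_{kl}>0$, the left multiplication $\cL_A$ by a unit
element $A$ of $\V_{ij}$, $\V_{jk}$, or $\V_{ik}$ is a bijective isometry
between the corresponding two of the spaces $\V_{kl}$, $\V_{jl}$, and
$\V_{il}$. Fix orthonormal $A_0,A_1\in\V_{ij}$ and a unit $B_0\in\V_{jk}$.
For $C\in\V_{ik}$, consider the endomorphism
\[
\rho(C):=\cL_C\cL_{A_0B_0}^{-1}
\]
of $\V_{il}$. It multiplies all norms by $\|C\|$. Hence $\rho$ is injective
and, by polarization,
\[
\rho(C)^*\rho(C')+\rho(C')^*\rho(C)=2\langle C,C'\rangle\mathcal I,
\]
where $\mathcal I=\rho(A_0B_0)$ is the identity. We transfer the inner
product of $\V_{ik}$ to $\mathbb W:=\rho(\V_{ik})$. An element of
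$\mathbb W$ is then orthogonal to $\mathcal I$ exactly when it is
skew-adjoint, and mutually orthogonal skew-adjoint elements anticommute.

The unit element $\mathcal J:=\rho(A_1B_0)=\cL_{A_1}\cL_{A_0}^{-1}$ is
orthogonal to $\mathcal I$, so $\mathcal J^2=-\mathcal I$. As
$d_{ik}=d_{jk}$, every $C\in\V_{ik}$ equals $A_0B$ for some $B\in\V_{jk}$,
and then $\mathcal J\rho(C)=\rho(A_1B)$. Thus left multiplication by
$\mathcal J$ is a complex structure on $\mathbb W$, and $d_{ik}$ is even.
Suppose that $d_{ik}>4$. Choose a unit $\mathcal X\in\mathbb W$ orthogonal
to $\mathcal I$ and $\mathcal J$, so that $\mathcal{JX}\in\mathbb W$ is
skew-adjoint. Next choose a unit $\mathcal Y\in\mathbb W$ orthogonal to
$\mathcal I$, $\mathcal J$, $\mathcal X$, and $\mathcal{JX}$. It
anticommutes with $\mathcal J$ and $\mathcal X$, and hence commutes with
$\mathcal{JX}$. It also anticommutes with $\mathcal{JX}$, which is
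impossible for invertible maps. This proves \eqref{eq:hurwitz}.

By \eqref{eq:hurwitz}, each term of $\delta_1,\dotsc,\delta_{m-1}$ that
follows a term larger than $1$ is $2$ or $4$. As the sequence is
nondecreasing, these terms take at most two values larger than $1$. Allowing
for the value $1$ and for $\delta_m$ gives at most four values. Finally, if
$\delta_s=\dotsb=\delta_t$, then $\{c_{s-1},\dotsc,c_t\}$ is uniform. So the
chain is covered by at most four uniform chains, and
Proposition~\ref{proposition:uniform} applies.
\end{proof}

\subsection{A growth function}

Let $\sM$ be the antichain of minimal indices. For each index $j$, we define
\[
g(j):=\min\left\{\frac{\sum_{m\in\sM}\dim(\V_{mj}\E)}{\dim\E}\ \middle|\
l\succeq j,\ \E\text{ is a nonzero subspace of }\V_{jl}\right\}.
\]
Since $m\preceq j$ for some $m\in\sM$, we have $g(j)\ge1$. For the sparse
spectrahedral cone of a rooted forest, $g(j)$ is the number of leaves of the
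subtree rooted at $j$.

\begin{proposition}\label{proposition:growth}
The function $g$ has the following properties.
\begin{enumerate}[label={[G\arabic*]}]
\item\label{G1} If $\sA$ is an antichain with $j\prec k$ for all $j\in\sA$,
then $g(k)\ge\sum_{j\in\sA}g(j)$. In particular, $g$ is nondecreasing along
chains.
\item\label{G2} If $i\prec j\prec k$ and $(i,j,k)$ is mismatched, then
$g(k)\ge2g(i)$.
\item\label{G3} For every antichain $\sA$ and every index $l$,
$\sum_{j\in\sA}g(j)d_{jl}\le\sum_{m\in\sM}d_{ml}$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $j$ and $j'$ are incomparable, then \ref{V2} gives $A^\top A'=0$ for all
$A\in\V_{mj}$ and $A'\in\V_{mj'}$. So, for an antichain $\sA$, subspaces
$\E_j\subseteq\V_{jl}$, and a fixed $m$, the subspaces $\V_{mj}\E_j$
$(j\in\sA)$ of $\V_{ml}$ are mutually orthogonal. Therefore
\begin{equation}\label{eq:master}
\sum_{m\in\sM}\dim\Bigl(\sum_{j\in\sA}\V_{mj}\E_j\Bigr)
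=\sum_{j\in\sA}\sum_{m\in\sM}\dim(\V_{mj}\E_j)
\ge\sum_{j\in\sA}g(j)\dim\E_j.
\end{equation}
The choice $\E_j=\V_{jl}$ gives \ref{G3}.

Now let $\E\subseteq\V_{kl}$ attain the minimum that defines $g(k)$, and
take $\E_j=\V_{jk}\E$. Since $\V_{mj}\E_j\subseteq\V_{mk}\E$ by \ref{V1},
the left side of \eqref{eq:master} is at most $g(k)\dim\E$. This gives
\ref{G1}, because $\dim\E_j\ge\dim\E$ when $j\prec k$. For \ref{G2}, take
$\sA=\{i\}$, the matrices $A$ and $B$ of
Proposition~\ref{proposition:mismatched}, and a nonzero $C\in\V_{jk}$. Then
$AC\E$ and $B\E$ are orthogonal subspaces of $\E_i$, so
$\dim\E_i\ge2\dim\E$.
\end{proof}

\section{Carath\'eodory numbers and selfdual faces}
\label{section:caratheodory}

Every nonzero point of $\cK$ is in the relative interior of a face that is
linearly isomorphic to some $\sF_{\sB}$. None of $\omega$, $h$, $\sigma$,
and $\mu$ increases on passing from $\cK$ to $\sF_{\sB}$. So, to bound
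$\kappa_{\cK}$ for all $\K$ by a nondecreasing function of these numbers, it
suffices to bound the Carath\'eodory number at interior points for all $\K$.
By homogeneity, this is $\kappa_{\cK}(I_n)$.

\subsection{A linear programming bound}

We begin with a dimension count. The same count underlies the nonsingularity
of the Wishart laws attached to sums of basic quadratic maps by Graczyk and
Ishi \cite[\S3]{GraIsh14}, and we do not claim it as new. We include a
direct proof.

\begin{proposition}\label{proposition:count}
If $s_1,\dotsc,s_r$ are nonnegative integers with
\begin{equation}\label{eq:cover}
\sum_{i}s_id_{ik}\ge\sum_id_{ik}\qquad(1\le k\le r),
\end{equation}
then $\kappa_{\cK}(I_n)\le s_1+\dotsb+s_r$.
\end{proposition}
\begin{proof}
Let $i_1,\dotsc,i_q$ be a list in which each index $i$ occurs $s_i$ times.
Let $\mathbb M_k$ be the space of block columns with $q$ blocks, the
$\alpha$-th of which lies in $\V_{i_\alpha k}$. By \eqref{eq:cover},
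$\dim\mathbb M_k>\sum_{j<k}d_{jk}$. We successively choose
$U_k\in\mathbb M_k$ with $U_k^\top U_k=I_{n_k}$ and $U_j^\top U_k=0$ for
$j<k$. This is possible because, by \ref{V2}, the linear map
$U\mapsto(U_j^\top U)_{j<k}$ sends $\mathbb M_k$ into
$\bigoplus_{j<k}\V_{jk}$. Its kernel therefore has a nonzero element, which
can be normalized by \ref{V3}.

The block rows $R_1,\dotsc,R_q$ of the matrix $(U_1\ \cdots\ U_r)$ satisfy
$\sum_\alpha R_\alpha^\top R_\alpha=I_n$. We perturb the $i_\alpha$-th block
of each $R_\alpha$, which is a multiple of the identity, so that it becomes
a nonzero multiple while the sum stays positive definite. Up to sign,
$R_\alpha$ is now the $i_\alpha$-th block row of a matrix in
$\mathbb T_{++}$, so $R_\alpha^\top R_\alpha$ generates an extreme ray by
\ref{F1}. Thus some point of $\K$, and hence $I_n$, is a sum of $q$ points
on extreme rays.
\end{proof}

We call $y\in[0,1]^r$ a \emph{weight} if there is some $z\in\R^r_+$ with
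$y_i=\sum_ld_{il}z_l$ for all $i$. By \eqref{eq:monotone},
Proposition~\ref{proposition:mismatched}, and \ref{G3}, respectively, every
weight satisfies
\begin{enumerate}[label={[Y\arabic*]}]
\item\label{Y1} $y_i\ge y_j$ whenever $i\preceq j$;
\item\label{Y2} $y_i\ge y_j+y_k$ whenever $(i,j,k)$ is mismatched; and
\item\label{Y3} $\sum_{j\in\sA}g(j)y_j\le\sum_{m\in\sM}y_m\le\omega$ for
every antichain $\sA$.
\end{enumerate}

\begin{proposition}\label{proposition:LP}
There is a weight $y$ with $\kappa_{\cK}(I_n)<\omega+\sum_iy_i$.
\end{proposition}
\begin{proof}
Let $s$ minimize $\sum_is_i$ over the vectors in $\R^r_+$ that satisfy
\eqref{eq:cover}; the vector of ones is feasible. The dual linear program
maximizes $\sum_iy_i$ over all weights, so $\sum_is_i=\sum_iy_i$ for some
weight $y$.

To round $s$, partition the indices into $\omega$ chains. On one such chain
$c_1\prec\dotsb\prec c_m$, let $S_t:=s_{c_1}+\dotsb+s_{c_t}$, with $S_0=0$,
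and let $s'_{c_t}:=\lceil S_t\rceil-\lceil S_{t-1}\rceil$. With
$d_{c_{m+1}k}:=0$, summation by parts and \eqref{eq:monotone} give, for
every $k$,
\[
\sum_{t=1}^m(s'_{c_t}-s_{c_t})d_{c_tk}
=\sum_{t=1}^m(\lceil S_t\rceil-S_t)(d_{c_tk}-d_{c_{t+1}k})\ge0.
\]
So the nonnegative integer vector $s'$ satisfies \eqref{eq:cover}. Its sum
over each chain exceeds that of $s$ by less than $1$, and
Proposition~\ref{proposition:count} completes the proof.
\end{proof}

\subsection{Faces with rank-matching Carath\'eodory numbers}

For a weight $y$ and an integer $t\ge0$, the set
$\{i\mid2^{-t-1}<y_i\le2^{-t}\}$ is tight by \ref{Y2}, and so has at most
$\mu$ elements. Hence $\sum_iy_i\le2\mu$. Moreover, a tight set is a union
of at most $\omega$ tight chains, so $\mu\le4\omega h$ by
Proposition~\ref{proposition:tight}. Together with
Proposition~\ref{proposition:LP} and $\omega\le\sigma\le\mu$, this shows
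that the faces satisfying Chua's condition account for the Carath\'eodory
number up to a constant factor.

\begin{theorem}\label{theorem:mu}
Every homogeneous convex cone satisfies
\[
\mu\le\kappa_{\cK}<2\mu+\omega\le\min\{3\mu,\,9\omega h\}.
\]
\end{theorem}

\subsection{A random selfdual face}
\label{section:random}

Passing through tight sets loses a constant factor. To obtain the sharp
constant in \eqref{eq:intromain}, we build selfdual faces directly from a
weight $y$, which is fixed throughout this subsection. We first discard the
indices at which $g$ is large.

\begin{proposition}\label{proposition:tail}
The sum of the $y_j$ with $g(j)\ge8h$ is at most $\omega$.
\end{proposition}
\begin{proof}
For an integer $t\ge0$, consider the indices $j$ with
$2^t\cdot8h\le g(j)<2^{t+1}\cdot8h$. Every chain among them is tight by
\ref{G2}, and so has at most $4h$ elements. Repeated removal of the minimal
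elements therefore partitions them into at most $4h$ antichains. By
\ref{Y3}, the sum of $y$ over each antichain is at most
$\omega/(2^t\cdot8h)$. The total is at most
$\sum_{t\ge0}2^{-t-1}\omega=\omega$.
\end{proof}

We now work within
\[
\sQ:=\{a\mid y_a>0\text{ and }g(a)<8h\}.
\]
For $a\in\sQ$, let
\[
\sN(a):=\{c\in\sQ\mid c\succeq a\text{ and }y_c>y_a/2\}.
\]
This set is tight by \ref{Y1} and \ref{Y2}. It is a chain, because two
incomparable elements would form a mismatched triple with $a$. If
$\sN(a)\ne\{a\}$, we call the least element of $\sN(a)\setminus\{a\}$ the
\emph{parent} $p(a)$ of $a$, and we call $a$ a \emph{child} of $p(a)$. When
$b=p(a)$, the following hold.
\begin{enumerate}[label={[P\arabic*]}]
\item\label{P1} No $c\in\sQ$ satisfies $a\prec c\prec b$. Hence the children
of $b$ form an antichain.
\item\label{P2} Every $c\in\sQ$ with $c\succ a$ has $y_c\le y_b$.
\item\label{P3} If $c\in\sQ\setminus\{b\}$ satisfies $c\succ a$ and
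$y_c>y_a-y_b$, then $c\succ b$ and $d_{ac}=d_{bc}$.
\end{enumerate}
For \ref{P1}, such a $c$ would lie in $\sN(a)$ by \ref{Y1}, contrary to the
choice of $b$. For \ref{P2}, either $c\in\sN(a)$ and $c\succeq b$, or
$y_c\le y_a/2<y_b$. For \ref{P3}, neither $(a,b,c)$ nor $(a,c,b)$ is
mismatched, by \ref{Y2}. So $b$ and $c$ are comparable, $c\succ b$ by
\ref{P1}, and $d_{ac}=d_{bc}$.

Our chains will run from children to parents. To keep them uniform, they
must be cut where the dimension changes. We call $a\in\sQ$ a \emph{break} if
$b=p(a)$ and $c=p(b)$ both exist and $d_{ab}\ne d_{bc}$. For $a\in\sQ$, let
$\beta(a)$ be the largest size of a chain of breaks lying strictly below
$a$, and let
\[
\psi(a):=\log_2g(a)+2\beta(a).
\]
This function is nonnegative and nondecreasing along chains. We also define
a function $\Lambda$ on $(0,1)$ by
\[
\Lambda(\theta):=\log_2(8h)+10(t+1)\qquad\text{for }
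2^{-t-1}\le\theta<2^{-t},\quad t=0,1,\dotsc.
\]
Since $\sum_{t\ge0}(t+1)2^{-t-1}=2$, we have
\begin{equation}\label{eq:area}
\int_0^1(\Lambda(\theta)+4)\,d\theta=\log_2h+27.
\end{equation}

\begin{proposition}\label{proposition:breaks}
If $a\in\sQ$ and $0<\theta<y_a$, then $\psi(a)\le\Lambda(\theta)$.
\end{proposition}
\begin{proof}
Consider a nonempty chain of breaks on which $y$ takes values in a single
interval $(2^{-u-1},2^{-u}]$, and let $c_0$ be its least element. It is
contained in the tight chain $\sN(c_0)=\{c_0\prec\dotsb\prec c_m\}$. For
$1\le s\le m$, we have $c_s\in\sN(c_{s-1})$, so $p(c_{s-1})$ exists and
$p(c_{s-1})\preceq c_s$. By \ref{Y1}, this parent belongs to $\sN(c_0)$, and
so it equals $c_s$. Proposition~\ref{proposition:tight} now shows that at
most three of $c_0,\dotsc,c_{m-2}$ are breaks. Our chain of breaks therefore
has at most five elements.

If $2^{-t-1}\le\theta<2^{-t}$, then the values of $y$ below $a$ lie in
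$(2^{-t-1},1]$, which is a union of $t+1$ such intervals. Hence
$\beta(a)\le5(t+1)$, while $g(a)<8h$.
\end{proof}

For each $a\in\sQ$ that has a parent, let
\[
\Delta(a):=\psi(p(a))-\psi(a)\qquad\text{and}\qquad
\pi(a):=\max\{0,\,1-\Delta(a)/2\}.
\]
If $a$ is a break, then $\beta(p(a))\ge\beta(a)+1$, so $\pi(a)=0$. We claim
that the sum of $\pi$ over the children of any $b\in\sQ$ is at most $1$.
Suppose that exactly $q\ge1$ of them have $\pi(a)>0$. Summing over these
children and using \ref{P1} and \ref{G1}, we get
$\sum2^{-\Delta(a)}\le\sum g(a)/g(b)\le1$. The inequality of arithmetic and
geometric means gives $\sum\Delta(a)\ge q\log_2q$, and so
\[
\sum\pi(a)\le q-\tfrac12q\log_2q\le1.
\]
Indeed, the middle expression equals $1$ for $q=1,2$, is less than $1$ for
$q=3$, and is nonpositive for $q\ge4$.

We may thus let every $b\in\sQ$, independently, \emph{pick} at most one of
its children at random, the child $a$ being picked with probability
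$\pi(a)$. Breaks are never picked. For $\theta\in(0,1)$ and $\lambda\ge0$,
let
\[
\sD=\sD(\theta,\lambda):=\{a\in\sQ\mid y_a>\theta\text{ and }
\psi(a)\le\lambda\}.
\]
We define a random subset $\sS=\sS(\theta,\lambda)$ of $\sD$ by going
through the indices in decreasing order. An element $a\in\sD$ is put in
$\sS$ if
\begin{enumerate}[label=(\roman*)]
\item $a$ is maximal in $\sD$ with respect to $\preceq$; or
\item $a$ has a parent $b$, the parent is in $\sS$ and picks $a$, and
$\theta\ge y_a-y_b$.
\end{enumerate}
Rule (i), averaged over thresholds, is the idea behind Stanley's transfer
map between the order and chain polytopes \cite{Sta86}. Rule (ii) extends
the resulting antichain downwards into chains.

\begin{proposition}\label{proposition:selfdual}
The set $\sS$ is always a union of independent uniform chains. Hence
$|\sS|\le\sigma$.
\end{proposition}
\begin{proof}
For $a\in\sS$, let $\sD_a:=\{c\in\sD\mid c\succeq a\}$. We show by downward
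induction that $\sD_a$ is a uniform chain, contained in $\sS$, in which each
element other than $a$ picks the one just below it. This is clear under rule
(i). Under rule (ii), every $c\in\sD_a\setminus\{a,b\}$ has
$y_c>\theta\ge y_a-y_b$. So \ref{P3} gives $\sD_a=\{a\}\cup\sD_b$, and
$d_{ac}=d_{bc}$ for all $c\in\sD_b\setminus\{b\}$. If $\sD_b=\{b\}$, we are
done. Otherwise, $\sD_b$ contains $p(b)$, and its common dimension is
$d_{b\,p(b)}$. This equals $d_{ab}$ because $a$, having been picked, is not
a break. The induction is complete.

Now group the elements $a\in\sS$ by the greatest element of $\sD_a$.
Comparable elements of $\sS$ fall in the same group. Every member of a group
is reached from that greatest element by repeatedly passing to the picked
child. So each group is a chain, and it equals $\sD_a$ for its least element
$a$. Proposition~\ref{proposition:uniform} gives the bound.
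\end{proof}

It remains to show that each index is selected often enough. For $a\in\sQ$
and $\theta\in(0,1)$, let
\[
f_a(\theta):=\int_0^{\Lambda(\theta)+4}
\Pr\bigl(a\in\sS(\theta,\lambda)\bigr)\,d\lambda.
\]

\begin{proposition}\label{proposition:often}
For every $a\in\sQ$ and every $\tau\in[0,y_a]$,
\[
\int_\tau^{y_a}f_a(\theta)\,d\theta\ge2(y_a-\tau).
\]
\end{proposition}
\begin{proof}
Suppose that $\theta<y_a$ and that every $c\in\sQ$ with $c\succ a$ has
$y_c\le\theta$. Then rule (i) selects $a$ for all $\lambda\ge\psi(a)$, and
Proposition~\ref{proposition:breaks} gives
\begin{equation}\label{eq:four}
f_a(\theta)\ge4.
\end{equation}

We use downward induction on $a$. If $a$ has no parent, then \eqref{eq:four}
holds for $y_a/2\le\theta<y_a$. The integral is then at least
$4(y_a-\max\{\tau,y_a/2\})\ge2(y_a-\tau)$.

Now let $b=p(a)$ and $\epsilon:=y_a-y_b$, so that $0\le\epsilon<y_b$. By
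\ref{P2}, the inequality \eqref{eq:four} holds for $y_b\le\theta<y_a$. This
settles the case $\tau\ge y_b$, and we assume that $\tau<y_b$.

Fix a positive $\theta$ with $\epsilon\le\theta<y_b$. By \ref{P3}, every
$c\in\sD$ with $c\succ a$ satisfies $c\succeq b$, and hence
$\psi(c)\ge\psi(b)$. So rule (i) selects $a$ whenever
$\psi(a)\le\lambda<\psi(b)$. This interval lies in the range of integration
by Proposition~\ref{proposition:breaks}. For $\lambda\ge\psi(b)$, rule (ii)
selects $a$ whenever $b$ is in $\sS$ and picks $a$. These two events are
independent, because the first depends only on the picks made by elements
strictly above $b$. As $b\notin\sS$ for $\lambda<\psi(b)$, we obtain
\[
f_a(\theta)\ge\Delta(a)+\pi(a)f_b(\theta).
\]
Let $\tau':=\max\{\tau,\epsilon\}$, so that $\tau'<y_b$ and
$\tau'\le\tau+\epsilon$. The induction hypothesis for $b$, together with
$\Delta(a)+2\pi(a)\ge2$, gives
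\[
\int_\tau^{y_a}f_a(\theta)\,d\theta
\ge\bigl(\Delta(a)+2\pi(a)\bigr)(y_b-\tau')+4\epsilon
\ge2(y_b-\tau-\epsilon)+4\epsilon=2(y_a-\tau).\qedhere
\]
\end{proof}

\subsection{The bound in terms of selfdual faces}

We now combine the preceding estimates.

\begin{theorem}\label{theorem:main}
Let $\K$ be a homogeneous convex cone, let $\sigma$ be the largest rank of a
selfdual face of its closure, and let $h$ be the largest rank of an
indecomposable selfdual face. Then
\[
\sigma\le\kappa_{\cK}\le\sigma\left(\tfrac12\log_2h+16\right).
\]
The same two inequalities hold for $\kappa_{\cK^*}$.
\end{theorem}
\begin{proof}
The lower bound is in \eqref{eq:trivial}. For the upper bound, let $y$ be
the weight given by Proposition~\ref{proposition:LP}.
Proposition~\ref{proposition:often} with $\tau=0$,
Proposition~\ref{proposition:selfdual}, and \eqref{eq:area} give
\[
2\sum_{a\in\sQ}y_a
\le\int_0^1\int_0^{\Lambda(\theta)+4}
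\sum_{a\in\sQ}\Pr\bigl(a\in\sS(\theta,\lambda)\bigr)\,d\lambda\,d\theta
\le\sigma(\log_2h+27).
\]
By Proposition~\ref{proposition:tail}, the indices outside $\sQ$ contribute
at most $\omega$ to $\sum_iy_i$. Since $\omega\le\sigma$,
\[
\kappa_{\cK}(I_n)<2\omega+\tfrac12\sigma(\log_2h+27)
\le\sigma\left(\tfrac12\log_2h+16\right).
\]
As noted at the start of this section, applying this to every face bounds
$\kappa_{\cK}$. The interior of $\cK^*$ is also homogeneous, so the last
assertion follows from Proposition~\ref{proposition:shared}.
\end{proof}

\section{Applications to dual cones, unavoidable faces, and the rank}
\label{section:applications}

\subsection{Comparison with the dual cone}

Theorem~\ref{theorem:main} and \eqref{eq:trivial} give the inequality
\eqref{eq:introdual}. To see that it is sharp, we compute both
Carath\'eodory numbers for the sparse spectrahedral cones of rooted forests;
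cf.\ \cite[\S5.2]{Chua25}.

Let $\sP$ be a rooted forest on $\{1,\dotsc,r\}$, labelled so that the
proper ancestors of each vertex have larger labels. Let every $n_i$ be $1$.
For $i<j$, let $\V_{ij}=\R$ if $j$ is an ancestor of $i$, and
$\V_{ij}=\{0\}$ otherwise. The ancestors of a vertex form a chain, so
\ref{V1}--\ref{V3} hold and there is no mismatched triple. The resulting
cone $\K(\sP)$ is therefore homogeneous, and its closure has Carath\'eodory
number $|\sP|$ by \ref{F3}. Let $\alpha(\sP)$ be the largest size of a union
of independent chains in $\sP$.

\begin{proposition}\label{proposition:forest}
For $\K=\K(\sP)$, we have $\kappa_{\cK^*}=\sigma=\alpha(\sP)$.
\end{proposition}
\begin{proof}
All chains are uniform, so $\alpha(\sP)\le\sigma\le\kappa_{\cK^*}$. By
\ref{F2}, it remains to write each $I^{\sB}$ as a sum of at most
$\alpha(\sP)$ points on extreme rays of $\cK^*$.

Under the induced order, $\sB$ is a rooted forest. Let $\sC$ be one of its
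trees, with root $k$, and let $H$ be the largest size of a chain in $\sC$.
Each $i\in\sC$ has a depth $e(i)\in\{1,\dotsc,H\}$ in this tree, with
$e(k)=1$. Take an orthogonal matrix $U$ of order $H$ whose first row has no
zero entry. For $1\le t\le H$, let $x_t\in\R^r$ have the entry $U_{e(i),t}$
at each $i\in\sC$, and zeros elsewhere. The $(i,j)$-th entry of
$\sum_tx_tx_t^\top$ is $1$ if $i,j\in\sC$ have equal depths, and is $0$
otherwise. Distinct vertices of equal depth are incomparable, so
\[
\sum_{t=1}^H\proj_{\V}(x_tx_t^\top)=I^{\sC}.
\]
Up to sign, $x_t$ is the $k$-th column of a matrix in $\mathbb T_{++}$. Each
summand thus generates an extreme ray, by \ref{F2}. Longest chains of
different trees of $\sB$ are independent, so summing over these trees uses
at most $\alpha(\sP)$ terms.
\end{proof}

We apply this to a family of balanced trees. These belong to the extremal
problem on independent chains studied in \cite{SSTZ19}, and we claim no
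novelty for them. Let $\sP_1$ be a single vertex. For $s\ge2$, let $\sP_s$
consist of a chain of $\lfloor s/2\rfloor$ vertices placed above disjoint
copies of $\sP_{\lceil s/2\rceil}$ and $\sP_{\lfloor s/2\rfloor}$.

By induction, a longest chain of $\sP_s$ has $s$ elements. A union of
independent chains that meets the top chain is a single chain, and one that
avoids it splits between the two copies. So $\alpha(\sP_s)=s$, again by
induction. We also have
\[
|\sP_s|\ge\tfrac12+\tfrac12(t+1)s\qquad\text{for all integers }t\ge0
\text{ with }2^t\le s.
\]
For $t=0$, this follows from $|\sP_s|\ge s$. For $t\ge1$, the case $t-1$
applied to the two copies gives $|\sP_s|\ge1+\frac12ts+\frac12(s-1)$, as
required. In particular, $|\sP_s|>\frac12s\log_2s$.

The direct sum of $m$ copies of $\K(\sP_s)$ has $\sigma=ms$ by
Proposition~\ref{proposition:forest}. It has $h=s$, because an
indecomposable face lies in one summand. The Carath\'eodory number of its
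closure is $m|\sP_s|>\frac12\sigma\log_2h$. Hence the constant $\frac12$ in
Theorem~\ref{theorem:main} cannot be reduced. The same trees determine the
possible pairs of Carath\'eodory numbers, up to a linear term.

\begin{theorem}\label{theorem:dual}
Let $s\le q$ be positive integers.
\begin{enumerate}[label=(\roman*)]
\item If the closure and the dual cone of a homogeneous convex cone have
Carath\'eodory numbers $s$ and $q$, in either order, then
$q\le\frac12s\log_2s+16s$.
\item If $q\le\lfloor\frac12s\log_2s\rfloor+1$, then there is a homogeneous
sparse spectrahedral cone $\K$ with $\kappa_{\cK}=q$ and $\kappa_{\cK^*}=s$.
\end{enumerate}
Consequently, the largest value of $\kappa_{\cK^*}$ over all homogeneous
convex cones with $\kappa_{\cK}=s$ is $\frac12s\log_2s+O(s)$.
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{theorem:main}, because $h\le\sigma\le s$.
In part (ii), we have $s\le q\le|\sP_s|$. Choose $q$ vertices of $\sP_s$
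that include a longest chain. Under the induced order they form a rooted
forest $\sP$ with $\alpha(\sP)=s$, and $\K(\sP)$ has the required
Carath\'eodory numbers by Proposition~\ref{proposition:forest}. Passing to
the dual cone exchanges the two numbers, which gives the last assertion.
\end{proof}

It is essential here that the Carath\'eodory number takes boundary points
into account. When $\sP$ is a root with $r-1\ge1$ leaves attached, the
extreme rays of the closure of $\K(\sP)$ are generated by matrices of rank
one, so its interior points need $r$ of them. The proof of
Proposition~\ref{proposition:forest} shows that interior points of the dual
cone need only two.

\subsection{Unavoidable faces and the rank}
\label{section:rank}

An indecomposable symmetric cone of rank at least $4$ is a cone of positive
definite Hermitian matrices over the real numbers, the complex numbers, or
the quaternions \cite[Chapter~V]{FarKor94}. If $m\ge3$ and
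$\kappa_{\cK}\ge9m^2$, then Theorem~\ref{theorem:mu} gives $\omega>m$ or
$h>m$. As the face given by an antichain is an orthant, we obtain

\begin{corollary}
Let $m\ge3$. If the closure of a homogeneous convex cone has Carath\'eodory
number at least $9m^2$, then it has a face that is linearly isomorphic to
$\R^m_+$ or to the cone of real, complex, or quaternionic positive
semidefinite matrices of order $m$.
\end{corollary}

The direct sum of $m-1$ copies of $\mathbb S^{m-1}_+$ has no such face and
has Carath\'eodory number $(m-1)^2$, so the order $m^2$ is best possible.

Finally, we return to the bound $\kappa_{\cK}\le r$ of G\"uler and
Tun\c{c}el. The row sums $\sum_ld_{il}$ lie between $1$ and $\dim\K$. By
Proposition~\ref{proposition:mismatched}, the indices $i$ whose row sums lie
in one interval $[2^t,2^{t+1})$ form a tight set, so there are at most
$\mu\le\kappa_{\cK}$ of them. This proves the following converse.

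\begin{corollary}
Every homogeneous convex cone $\K$ of rank $r$ satisfies
\[
r\le\kappa_{\cK}\,(1+\log_2\dim\K).
\]
\end{corollary}

The dependence on the dimension cannot be removed from this bound. For
$r\ge2$, let $n_i=2^{r-i}$ and
\[
\V_{ij}=\bigl\{x\otimes I_{n_j}\ \big|\ x\in\R^{2^{j-i}}\bigr\}
\qquad(i\le j).
\]
The properties \ref{V1}--\ref{V3} follow from the mixed-product rule for
Kronecker products, and $\dim\K<2^{r+1}$. If $i$ is the least element of a
set of indices $\sB$, then $\sum_{j\in\sB}d_{jk}<2^{k-i+1}=2d_{ik}$ for all
$k\in\sB$. Applying Proposition~\ref{proposition:count} to each $\sF_{\sB}$,
with $s_i=2$ and all other entries zero, gives $\kappa_{\cK}=2$. Thus the
rank is not bounded by any function of the Carath\'eodory number, although
by Theorem~\ref{theorem:dual} the Carath\'eodory number of the dual cone is.

\begin{thebibliography}{99}

\bibitem{Chua25}
C.~B. Chua, \emph{Carath\'eodory number of homogeneous convex cones},
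arXiv:2511.17051, 2025.

\bibitem{Dil50}
R.~P. Dilworth, \emph{A decomposition theorem for partially ordered sets},
Ann. of Math. (2) \textbf{51} (1950), 161--166.

\bibitem{FarKor94}
J.~Faraut and A.~Kor\'anyi, \emph{Analysis on symmetric cones}, Oxford
University Press, New York, 1994.

\bibitem{GouItoLou25}
J.~Gouveia, M.~Ito, and B.~F. Louren\c{c}o, \emph{Faces of homogeneous cones
and applications to homogeneous chordality}, arXiv:2501.09581, 2025.

\bibitem{GraIsh14}
P.~Graczyk and H.~Ishi, \emph{Riesz measures and Wishart laws associated to
quadratic maps}, J. Math. Soc. Japan \textbf{66} (2014), 317--348.

\bibitem{GulTun98}
O.~G\"uler and L.~Tun\c{c}el, \emph{Characterization of the barrier
parameter of homogeneous convex cones}, Math. Programming \textbf{81}
(1998), 55--76.

\bibitem{Ishi15}
H.~Ishi, \emph{Matrix realization of a homogeneous cone}, Geometric Science
of Information, Lecture Notes in Comput. Sci., vol.~9389, Springer, 2015,
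pp.~248--256.

\bibitem{ItoLou17}
M.~Ito and B.~F. Louren\c{c}o, \emph{A bound on the Carath\'eodory number},
Linear Algebra Appl. \textbf{532} (2017), 347--363.

\bibitem{SSTZ19}
N.~Salia, C.~Spiegel, C.~Tompkins, and O.~Zamora, \emph{Independent chains
in acyclic posets}, arXiv:1912.03288, 2019.

\bibitem{Sta86}
R.~P. Stanley, \emph{Two poset polytopes}, Discrete Comput. Geom. \textbf{1}
(1986), 9--23.

\bibitem{TunXu01}
L.~Tun\c{c}el and S.~Xu, \emph{On homogeneous convex cones, the
Carath\'eodory number, and the duality mapping}, Math. Oper. Res.
\textbf{26} (2001), 234--247.

\bibitem{Vin65}
\`E.~B. Vinberg, \emph{The structure of the group of automorphisms of a
homogeneous convex cone}, Trans. Moscow Math. Soc. \textbf{13} (1965),
63--93.

\end{thebibliography}

\end{document}
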